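\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\PoA}{\operatorname{PoA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{The Exact Price of Anarchy of Selfish Online Matching\\ under Correlated Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dating site earns from users who come back, while its users want good matches. Abeliuk et al.\ modeled this conflict with concave return probabilities. They bounded the resulting loss of welfare when all users are known in advance, and stated the same bound for greedy matching of users who arrive online. We observe that the online statement is false, and we determine what a selfish site with foresight does guarantee. The site makes irrevocable fractional assignments and maximizes expected engagement under a known, finitely supported and arbitrarily correlated distribution of arrivals. Suppose that the nonzero match qualities of each potential partner are within a factor $\theta\le1$ of one another. For every $\theta$ and every finite set of strictly concave return functions in the model, we show that the worst-case ratio of expected welfare to the expected hindsight optimum is the root of one explicit equation. We also find the exact ratio for match qualities in $\{0,1\}$. For the return probability $u(1-u)$, this last ratio is about $0.322$, less than the $1/3$ guaranteed there by a myopic site. When users share one return function, the ratio is $1/(1+\ln(1/\theta)+o(1))$ as $\theta\to0$, and $1/(m+O(1/m))$ for $m$ users with unrestricted match qualities.
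\end{abstract}

A dating site that finds everybody a perfect partner loses its customers. Abeliuk, Elbassioni, Rahwan, Cebrian and Rahwan~\cite{AERCR} turned this remark into a matching problem. A user who receives utility $u$ returns with probability $q(u)$, where $q$ is concave and vanishes at $0$ and $1$, and the site maximizes the long-run number of returning users. They proved that such a site delivers a fraction of the optimal welfare that depends on user behavior but not on the number of users. For $q(u)=u(1-u)$, their guarantee is $0.1815$.

Users, however, arrive over time. For this setting, Theorem~2 of~\cite{AERCR} states the same guarantee for the greedy site, which maximizes the engagement of each newcomer. Two men and one woman suffice to refute it (Observation~\ref{obs:greedy}). That example says little about self-interest, since the greedy site serves its own objective badly too. A site with a forecast would hold partners in reserve for later arrivals. Doing so can help users, but the site reserves partners where they will produce the most engagement, which need not be where they produce the most welfare. So we ask:

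\emph{How much welfare is guaranteed when users arrive one at a time and the site follows the policy that is best for its own engagement?}

We answer this question exactly, in the worst case over arrival distributions. The answer depends on the return functions and on how closely users agree about the appeal of each partner. To prove the guarantee, we note that the shadow price of each partner is a martingale, so Doob's inequality limits how often the site can price her out of reach. To prove that the guarantee cannot be improved, we build markets in which Doob's inequality and our bound on each user's surplus are nearly tight at the same time.

\section{Online Algorithmic Matching}

We use the fractional model of~\cite{AERCR}. There are $n$ women, present from the start, and $m$ men, who arrive in order. Man $i$ comes with weights $w_{ij}\in[0,1]$ and a return function $q_i$. The site then irrevocably chooses shares $x_{ij}\ge0$, subject to
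\begin{equation}\label{eq:feas}
\sum_j x_{ij}\le1\ \text{ for every man } i,\qquad \sum_i x_{ij}\le 1\ \text{ for every woman } j.
\end{equation}
His utility is $u_i=\sum_j w_{ij}x_{ij}$. A man whose weights are all zero represents the absence of an arrival.

A \emph{market} is a finitely supported probability distribution over arrival sequences. No independence is assumed. A \emph{policy} chooses the shares of man $i$ as a function of the first $i$ arrivals and satisfies \eqref{eq:feas} on every sequence in the support. Its \emph{welfare} is $W=\E\sum_i u_i$. The benchmark $\OPT$ is the expected weight of a maximum-weight matching of the realized sequence.

\subsection{Modeling Self-interest with Foresight}

Return functions belong to a fixed finite nonempty set $Q$. Each $q\in Q$ is a continuous function $[0,1]\to[0,1]$ such that
\begin{itemize}
\item[(A1)] $q(0)=q(1)=0$;
\item[(A2)] $q$ is twice differentiable on $[0,1)$;
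\item[(A3)] $q$ is strictly concave.
\end{itemize}
These are the assumptions of~\cite{AERCR}, except that we need no derivative at $1$. In their Markov model, a man with utility $u$ spends a fraction $\pi_q(u)=q(u)/(1+q(u))$ of his time on the site. The function $\pi_q$ is strictly concave and peaks at some $p_q\in(0,1)$. Put
\[
p=\min_{q\in Q}p_q,\qquad H=\max_{q\in Q}q'(0),\qquad \gamma_q(u)=\frac{\pi_q'(u)}{H}\quad(0\le u\le p_q).
\]
The normalized marginal engagement $\gamma_q$ is continuous and decreases strictly from $\gamma_q(0)\le1$ to $0$.

A policy is \emph{selfish} if it maximizes the expected engagement $\E\sum_i\pi_{q_i}(u_i)$ in the given market. Policies form a polytope, so selfish policies exist. By strict concavity they all give the same utilities, so their welfare does not depend on tie-breaking.

A market has \emph{agreement} $\theta\in(0,1]$ if there are constants $c_j\in(0,1]$ such that, always,
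\[
w_{ij}\in\{0\}\cup[\theta c_j,c_j].
\]
Thus women may differ arbitrarily in appeal, but the men compatible with a given woman value her equally up to a factor $\theta$. Every market has agreement $\theta$ for some $\theta>0$. A market is \emph{binary} if all weights are $0$ or $1$.

\begin{definition}[Online Price of Anarchy]
$\PoA(Q,\theta)$ is the infimum of $W/\OPT$ under selfish policies, over all markets with agreement $\theta$ and $\OPT>0$. We write $\PoA_{\rm bin}(Q)$ for the infimum over binary markets, and $\PoA_m(Q)$ for the infimum over markets with $m$ men and unrestricted weights.
\end{definition}

As in~\cite{AERCR}, these ratios lie in $[0,1]$, and larger values are better for users.

\section{The Exact Price of Anarchy}

For $w\in(0,1]$ and $\sigma\ge0$, define
\begin{equation}\label{eq:B}
B(w,\sigma)=\min\Big\{u\big(1-\gamma_q(u)\big)+\big(\gamma_q(u)w-\sigma\big)^+ :\ q\in Q,\ 0\le u\le p_q,\ \gamma_q(u)(w-u)\le\sigma\Big\}.
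\end{equation}
The choice $u=p_q$ is always feasible. To interpret $B$, charge each man the site's shadow prices for the shares he receives. If some woman of weight $w$ to him has price $\sigma$, then his utility net of these charges is at least $B(w,\sigma)$.

\begin{theorem}\label{thm:main}
For every finite set $Q$ satisfying (A1)--(A3) and every $\theta\in(0,1]$, $\PoA(Q,\theta)$ is the unique $\rho\in(0,p)$ such that
\begin{equation}\label{eq:main}
\int_0^\infty\ \max_{\theta\le w\le1}\big(\rho w-B(w,\sigma)\big)^+\,\frac{d\sigma}{\sigma^2}=1.
\end{equation}
\end{theorem}

For binary markets the equation is simpler. Let $a_q(\sigma)$ be the solution $u$ of $\gamma_q(u)=\sigma$, with $a_q(\sigma)=0$ if $\sigma\ge\gamma_q(0)$. Let $B_0(\sigma)=\min_{q\in Q}a_q(\sigma)(1-\sigma)$.

\begin{theorem}\label{thm:bin}
For every finite set $Q$ satisfying (A1)--(A3), $\PoA_{\rm bin}(Q)$ is the unique $\rho\in(0,p)$ such that
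\begin{equation}\label{eq:bin}
\int_0^\infty\big(\rho-B_0(\sigma)\big)^+\,\frac{d\sigma}{\sigma^2}=1.
\end{equation}
\end{theorem}

For comparison, consider the greedy policy of~\cite{AERCR}, which maximizes $\pi_{q_i}(u_i)$ over the capacity left when man $i$ arrives.

\begin{observation}\label{obs:greedy}
In markets with agreement $\theta$, the greedy policy has $W/\OPT\ge p\theta/(p+\theta)$, however ties are broken. If $\theta\le p$, there is such a market, deterministic and with two men and one woman, in which its ratio is $\theta$.
\end{observation}

Letting $\theta\to0$ shows that greedy has no positive guarantee for unrestricted weights, contrary to \cite[Theorem~2]{AERCR}.\footnote{We refer throughout to the arXiv version. Its proof uses the capacity multipliers of the first arrival in the dual constraints of all later arrivals, where they need not be feasible. The offline theorem is unaffected.}

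\begin{example}
Let $Q$ consist of $q(u)=u(1-u)$, so $p=1/2$ and $\gamma(u)=(1-2u)/(1+u-u^2)^2$. Solving \eqref{eq:bin} numerically gives $\PoA_{\rm bin}\approx0.322$, while greedy guarantees $1/3$ in binary markets. Here foresight makes the worst case worse for users.

The strict inequality can be checked by hand. For $u\le0.4$ we have $(1+u-u^2)^2\ge1+4u/3$, and $\gamma(0.4)<1/6$. Hence $a_q(\sigma)\le(1-\sigma)/(2+4\sigma/3)$ on $[1/6,1]$. Restricting \eqref{eq:bin} to $\sigma\ge1/6$ gives
\[
\PoA_{\rm bin}\le\frac16\Big(1+\int_{1/6}^1\frac{(1-\sigma)^2\,d\sigma}{\sigma^2(2+4\sigma/3)}\Big)
=\frac16\Big(\frac72-\frac43\ln6+\frac{25}{12}\ln\frac32\Big)<0.326 .
\]
\end{example}

\subsection{The Effect of Disagreement and Growth}

Theorem~\ref{thm:main} gives a guarantee independent of the number of users whenever $\theta$ is fixed. The next result shows how the guarantee decays otherwise.

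\begin{theorem}\label{thm:asym}
For every finite set $Q$ satisfying (A1)--(A3),
\[
\PoA(Q,\theta)\le\min\Big\{p\,(1-e^{-1/p}),\ \frac1{1+\ln(1/\theta)}\Big\},\qquad \PoA_m(Q)\le\frac1m .
\]
If $Q$ is fixed and all its members have the same slope $q'(0)$, then
\[
\frac1{\PoA(Q,\theta)}=1+\ln\frac1\theta+o(1)\quad(\theta\to0),\qquad
\frac1{\PoA_m(Q)}=m+O(1/m)\quad(m\to\infty).
\]
\end{theorem}

The barriers $1/(1+\ln(1/\theta))$ and $1/m$ are classical, and they constrain even a site that maximizes welfare~\cite{BQ,HK92}. What is new is that, under equal slopes, the selfish site attains them asymptotically, whatever the shape of the return functions. In particular, foresight improves the dependence on small $\theta$ from linear to logarithmic.

\subsection{A Guarantee on Every Sequence}

The online definition in~\cite{AERCR} involves no distribution and asks for a guarantee on each sequence. Theorem~\ref{thm:main} has a consequence of that form. Call a policy \emph{undominated} on a set $\Omega$ of sequences if no policy has at least as much engagement on all of them and more on one.

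\begin{corollary}\label{cor:free}
Let $\Omega$ be the support of a market with agreement $\theta$, and let $\delta>0$. Some undominated policy obtains at least a fraction $\PoA(Q,\theta)-\delta$ of the optimal welfare on every sequence in $\Omega$.
\end{corollary}

\section{Related Work}

The closest work is~\cite{AERCR}. We take from it the model and the idea of using the multipliers of the selfish program to bound the fair optimum. We know of no later analysis of its online price of anarchy. Kishimoto et al.~\cite{Kish} design retention-maximizing recommendations and evaluate them on data from a dating platform.

When the site itself maximizes welfare, tight ratios are known. The ratio is $1-1/e$ for binary weights~\cite{KVV} and for $\theta=1$~\cite{AGKM}. Ma and Simchi-Levi~\cite{MSL} determine it for any set of possible weights per item, extending the single-item results of Ball and Queyranne~\cite{BQ}. Formally putting $\gamma\equiv1$ in \eqref{eq:B} gives $B=(w-\sigma)^+$ and turns \eqref{eq:main} into $\rho\ln(1/\theta)-\ln(1-\rho)=1$, which is their ratio for an interval of weights. Devanur and Jain~\cite{DJ} treat concave returns on the offline side. In all these papers an algorithm is designed for the objective by which it is judged. Our policy is determined by one objective and judged by another.

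Several ingredients are borrowed. Martingale multipliers in stochastic programming go back to Rockafellar and Wets~\cite{RW}, and Hill and Kertz~\cite{HK83} used martingales to obtain prophet inequalities for dependent variables. Splitting welfare into prices and surpluses is standard in posted-price analysis~\cite{FGL}. Our worst-case markets are built on the random triangular graph of~\cite{KVV}. Recently, Kesselheim, Molinaro, Patton and Singla~\cite{KMPS} studied online problems under known correlated distributions, and obtained $1-1/e$ for fractional matching by a martingale analysis of their posterior-matching algorithm. Our martingales are instead the dual prices of a policy that is optimal for engagement.

\section{Discussion and Open Problems}

In the offline model, user behavior alone secures a constant share of the optimal welfare. With correlated online arrivals it does not, and Theorem~\ref{thm:main} shows exactly what agreement about partners adds. When agreement is high, self-interest matters: in binary markets with $q(u)=u(1-u)$, it lowers the guarantee from $1-1/e\approx0.632$ to about $0.322$. When agreement is low and users behave alike, the selfish and fair guarantees are asymptotically equal.

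Our worst-case markets use correlation, and we have not determined the price of anarchy for independent arrivals. We also leave open the case in which the site may withdraw earlier assignments, and the online version of the competition model of~\cite{AERCR}, whose objective need not be concave.

\section*{Supplementary Information}

\subsection*{Supplementary Proofs: Prices and Surpluses}

The function $B$ is nonnegative and nonincreasing in $\sigma$. When $g=\gamma_q(u)$ satisfies $gw\ge\sigma$, the objective in \eqref{eq:B} equals
\begin{equation}\label{eq:alt}
u+g(w-u)-\sigma=w-\sigma-(1-g)(w-u).
\end{equation}

\begin{lemma}\label{lem:B}
Let $w\in(0,1]$ and $\sigma\ge0$.
\begin{itemize}
\item[(a)] If $\gamma_q(0)w\le\sigma$ for some $q\in Q$, then $B(w,\sigma)=0$. Otherwise \eqref{eq:B} has a minimizer $(q,u)$ with $u\le w$ and $\gamma_q(u)(w-u)\le\sigma\le\gamma_q(u)w$.
\item[(b)] $B(cw,c\sigma)\ge cB(w,\sigma)$ for all $c\in(0,1]$.
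\end{itemize}
\end{lemma}

\begin{proof}
(a) In the first case take $u=0$. In the second, take any minimizer $(q,u)$. If $u>w$, then the point $w$ is also feasible, and its objective value is
\[
w-\min\{\gamma_q(w)w,\sigma\}\le w-\min\{\gamma_q(u)w,\sigma\}=w(1-\gamma_q(u))+(\gamma_q(u)w-\sigma)^+ .
\]
This is at most the value at $u$, so we may assume $u\le w$. If $\gamma_q(u)w<\sigma$, decrease $u$ until equality holds. This keeps $u$ feasible and does not increase the objective.

(b) Apply (a) to $(cw,c\sigma)$. In the first case both sides vanish. Otherwise there is a minimizer $(q,u)$, with $g=\gamma_q(u)$, such that $u/c\le w$ and $g(w-u/c)\le\sigma\le gw$. The inequality $\gamma_q(v)(w-v)\le\sigma$ then holds at $v=\min\{u/c,p_q\}$. Let $v$ be the smallest point of $[u,\min\{u/c,p_q\}]$ at which it holds. Either $v=u$ or the inequality is tight, and in both cases $\gamma_q(v)w\ge\sigma$. By \eqref{eq:alt},
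\[
B(w,\sigma)\le w-\sigma-(1-\gamma_q(v))(w-v)\le w-\sigma-(1-g)(w-u/c)=B(cw,c\sigma)/c.\qedhere
\]
\end{proof}

Write
\[
\varphi_\rho(\sigma)=\max_{\theta\le w\le1}(\rho w-B(w,\sigma))^+,\qquad I(\rho)=\int_0^\infty\varphi_\rho(\sigma)\,\frac{d\sigma}{\sigma^2}.
\]
The maximum is attained because the feasible triples $(q,u,w)$ form a compact set. The function $\varphi_\rho$ is nondecreasing, takes values in $[0,\rho]$, and equals $\rho$ for $\sigma\ge1$. Taking $u=a_q(\sigma)$ in \eqref{eq:B} gives the first of the following bounds, and $B(\sigma,\sigma)=0$ gives the second:
\begin{equation}\label{eq:easy}
B(1,\sigma)\le B_0(\sigma)\le p(1-\sigma)^+,\qquad\qquad \varphi_\rho(\sigma)\ge\rho\sigma\quad(\theta\le\sigma\le1).
\end{equation}

\begin{lemma}\label{lem:root}
For $0\le\rho<p$, the function $\varphi_\rho$ vanishes in a neighborhood of $0$. On $[0,p)$ the function $I$ is continuous and strictly increasing, with $I(0)=0$ and $I(\rho)\ge-p\ln(1-\rho/p)$. Hence $I(\rho)=1$ has a unique root $\Gamma\in(0,p)$.
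\end{lemma}

\begin{proof}
Fix $\rho'\in(\rho,p)$, and let
\[
\sigma<\theta\cdot\min\Big\{\rho'-\rho,\ (1-\rho')\min_q\gamma_q(\rho')\Big\}.
\]
For $w\in[\theta,1]$, no $u\le\rho'w$ is feasible in \eqref{eq:B}. So the second case of Lemma~\ref{lem:B}(a) applies, and \eqref{eq:alt} gives $B(w,\sigma)\ge\rho'w-\sigma\ge\rho w$. Thus $\varphi_\rho(\sigma)=0$.

Since $\varphi_\rho(\sigma)$ is nondecreasing and continuous in $\rho$, dominated convergence shows that $I$ is continuous. It is strictly increasing because the range $\sigma\ge1$ contributes exactly $\rho$. Finally, \eqref{eq:easy} gives
\[
I(\rho)\ge\rho+\int_{1-\rho/p}^1\frac{\rho-p+p\sigma}{\sigma^2}\,d\sigma=-p\ln(1-\rho/p).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:prices}
Every selfish policy has $u_i\le p_{q_i}$ always. A policy with this property is selfish if and only if there are random variables $\beta_i\ge0$, determined by the first $i$ arrivals, and $\sigma_j\ge0$, determined by the whole sequence, such that
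\begin{align}
&g_iw_{ij}\le\beta_i+\sigma_{ij},\quad\text{with equality if }x_{ij}>0,\label{eq:k1}\\
&\beta_i\Big(1-\sum_jx_{ij}\Big)=0,\qquad \sigma_j\Big(1-\sum_ix_{ij}\Big)=0.\label{eq:k2}
\end{align}
Here $g_i=\gamma_{q_i}(u_i)$ and $\sigma_{ij}=\E[\sigma_j\mid\text{first $i$ arrivals}]$. In that case the surpluses $b_i=u_i-\sum_j\sigma_{ij}x_{ij}$ satisfy
\begin{equation}\label{eq:split}
W=\sum_j\E\sigma_j+\sum_i\E b_i,\qquad b_i=u_i(1-g_i)+\beta_i\ge0,
\end{equation}
and $b_i\ge B(w_{ij},\sigma_{ij})$ whenever $w_{ij}>0$.
\end{lemma}

\begin{proof}
If $u_i>p_{q_i}$ after some history, scaling down the shares of man $i$ there increases engagement.

A policy has one variable $x_{hj}$ for each woman $j$ and each nonempty history $h$ of positive probability. There is one row constraint for each history, and one capacity constraint for each woman and each complete sequence $\omega$. By concavity, a policy is selfish exactly when it maximizes the linearization of the objective at that policy. After division by $H$, the coefficient of $x_{hj}$ in this linear program is $\Pr(h)g_iw_{ij}$, where $i$ is the length of $h$. Write the dual variables as $\Pr(h)\beta_i(h)$ and $\Pr(\omega)\sigma_j(\omega)$. Dual feasibility and complementary slackness are then \eqref{eq:k1} and \eqref{eq:k2}.

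Since $x_{ij}$ is determined by the first $i$ arrivals,
\[
\E\sum_i\sigma_{ij}x_{ij}=\E\Big[\sigma_j\sum_ix_{ij}\Big]=\E\sigma_j,
\]
which proves the formula for $W$. Multiplying \eqref{eq:k1} by $x_{ij}$ and summing over $j$ gives $g_iu_i=\beta_i+\sum_j\sigma_{ij}x_{ij}$. This proves the formula for $b_i$ and shows that $\beta_i\le g_iu_i$. Hence
\[
(g_iw_{ij}-\sigma_{ij})^+\le\beta_i\le g_iu_i .
\]
So $(q_i,u_i)$ is feasible in the definition of $B(w_{ij},\sigma_{ij})$, with objective value at most $b_i$.
\end{proof}

\subsection*{Supplementary Proofs: The Exact Ratios}

\noindent\textbf{Theorem~\ref{thm:main}.} \emph{$\PoA(Q,\theta)=\Gamma$, where $\Gamma$ is the root given by Lemma~\ref{lem:root}.}

\begin{proof}[Proof that $\PoA(Q,\theta)\ge\Gamma$]
Fix a market with agreement $\theta$, a selfish policy, and multipliers from Lemma~\ref{lem:prices}. Put $\lambda_j=\E\sigma_j$ and $M_j=\max_i\sigma_{ij}$. The sequence $(\sigma_{ij})_i$ is a nonnegative martingale with mean $\lambda_j$, so Doob's maximal inequality gives
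\begin{equation}\label{eq:doob}
\Pr(M_j\ge t)\le\lambda_j/t\qquad(t>0).
\end{equation}
For each realized sequence take a maximum-weight matching with no edges of weight zero. For an edge $(i,j)$ of this matching, $w_{ij}/c_j\in[\theta,1]$. Lemmas~\ref{lem:prices} and~\ref{lem:B}(b) give
\[
\Gamma w_{ij}-b_i\le c_j\Big(\Gamma\frac{w_{ij}}{c_j}-B\Big(\frac{w_{ij}}{c_j},\frac{\sigma_{ij}}{c_j}\Big)\Big)\le c_j\,\varphi_\Gamma(M_j/c_j).
\]
The surpluses and $\varphi_\Gamma$ are nonnegative. Summing over the matching and taking expectations therefore yields
\[
\Gamma\cdot\OPT\le\sum_i\E b_i+\sum_jc_j\,\E\varphi_\Gamma(M_j/c_j).
\]
If $\lambda_j=0$, the term of woman $j$ vanishes. Otherwise, by \eqref{eq:doob}, $M_j$ is stochastically dominated by $\lambda_j/U$ with $U$ uniform on $(0,1)$. Therefore
\[
c_j\,\E\varphi_\Gamma(M_j/c_j)\le c_j\int_0^1\varphi_\Gamma\Big(\frac{\lambda_j}{c_jt}\Big)dt
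=\lambda_j\int_{\lambda_j/c_j}^\infty\varphi_\Gamma(\sigma)\frac{d\sigma}{\sigma^2}\le\lambda_j .
\]
By \eqref{eq:split}, $\Gamma\cdot\OPT\le W$.
\end{proof}

\begin{proof}[Proof that $\PoA(Q,\theta)\le\Gamma$]
We build a market in which a crowd is expected at the end, interested in a random subset of the women. As that subset is revealed, the price of its possible members rises. At each price we send in the man who fares worst. The point requiring care is that these men must leave some capacity for the crowd.

\medskip\noindent\emph{Parameters.}
Fix $\rho\in(0,\Gamma)$, and write $\varphi=\varphi_\rho$ and $I=I(\rho)<1$. For an integer $K\ge2$, put $s_k=(K-1)/k$ for $k\ge K$. Take $K$ so large that
\begin{equation}\label{eq:K}
\max_q\gamma_q(\rho\theta)<1-1/K\qquad\text{and}\qquad\varphi(s_{K+1})>0.
\end{equation}
This is possible by the strict monotonicity of $\gamma_q$ and by \eqref{eq:easy}. Let $N$ be the largest $k$ with $\varphi(s_k)>0$; it is finite by Lemma~\ref{lem:root}. The function $t\mapsto\varphi((K-1)/t)$ is nonincreasing, is at most $\rho$, and has integral $(K-1)(I-\rho)$ over $[K-1,\infty)$. Hence
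\begin{equation}\label{eq:riemann}
\sum_{k\ge K}\varphi(s_k)\le(K-1)(I-\rho)\le2\rho+\sum_{k>K}\varphi(s_k).
\end{equation}

For $K<k\le N$, choose $w_k\in[\theta,1]$ with $\rho w_k-B(w_k,s_k)=\varphi(s_k)$, and apply Lemma~\ref{lem:B}(a) to $(w_k,s_k)$. In its first case, choose $q_k$ with $\gamma_{q_k}(0)w_k\le s_k$, and set $u_k=z_k=w'_k=0$ and $g_k=\gamma_{q_k}(0)$. In its second case, let $(q_k,u_k)$ be the minimizer described there, and set
\[
g_k=\gamma_{q_k}(u_k)>0,\qquad z_k=1-\frac{g_k(w_k-u_k)}{s_k}\in[0,1],\qquad w_k'=w_k-\frac{s_k}{g_k}\in[0,w_k).
\]
In both cases,
\begin{equation}\label{eq:mix}
u_k=z_kw_k+(1-z_k)w'_k,\qquad B(w_k,s_k)=u_k-z_ks_k,\qquad z_kw_k\le u_k .
\end{equation}

\begin{claim}\label{cl:slope}
For $K<k\le N$, we have $z_k(s_{k-1}-s_k)\le\varphi(s_{k-1})-\varphi(s_k)$.
\end{claim}

Drop the index $k$, and write $s'=s_{k-1}<1$. We may assume $z>0$, so that $s\le gw$. There are three cases.
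\begin{itemize}
\item Suppose $s'\le gw$. The same $(q,u)$ is feasible at price $s'$, and $B(w,s')\le B(w,s)-(s'-s)$. This suffices because $z\le1$.
\item Suppose $gw<s'\le w$. The point $a_q(s'/w)\le u$ is feasible at price $s'$. By \eqref{eq:mix},
\[
B(w,s')\le u(1-s'/w)\le u-zs'=B(w,s)-z(s'-s).
\]
\item Suppose $w<s'$. Then $g\ge s/w>s/s'=1-1/k>1-1/K$. By \eqref{eq:K}, $u<\rho\theta$, and so $z<\rho$. Now \eqref{eq:easy} gives $\varphi(s')\ge\rho s'$, and \eqref{eq:mix} gives $\varphi(s)\le\rho w-z(w-s)$. The difference is at least $\rho(s'-w)+z(w-s)\ge z(s'-s)$.
\end{itemize}
This proves Claim~\ref{cl:slope}.

\begin{claim}\label{cl:load}
The load $\ell=\sum_{k=K+1}^Nz_k/k$ satisfies $\ell\le I<1$.
\end{claim}

Indeed, $s_{k-1}-s_k=(K-1)/(k(k-1))$. Claim~\ref{cl:slope}, summation by parts and \eqref{eq:riemann} give
\[
(K-1)\ell\le\sum_{k=K+1}^N(k-1)\big(\varphi(s_{k-1})-\varphi(s_k)\big)\le(K-1)\varphi(s_K)+\sum_{k\ge K}\varphi(s_k)\le(K-1)I .
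\]

\medskip\noindent\emph{The market.}
Choose $q^\circ\in Q$ with $\gamma_{q^\circ}(0)=1$. Choose an integer $L\ge K$ so large that $v=K(1-\ell)/L$ satisfies $v\le p$ and $\gamma_{q^\circ}(v)\ge s_K$. Put $\eta=s_K/\gamma_{q^\circ}(v)\in[s_K,1]$.

There is a set $A_N$ of $N$ common women, and one private woman for each $k$ with $w_k'>0$. For $k=N,\dots,K+1$, obtain $A_{k-1}$ from $A_k$ by deleting a uniformly random member. Men labeled $k=N,\dots,K+1$ arrive in this order. Man $k$ has return function $q_k$, weight $w_k$ for each woman in $A_k$, and weight $w_k'$ for his private woman. Then $L$ men with return function $q^\circ$ arrive. With probability $\eta$, independently of the sets, they all have weight $1$ for each woman in $A_K$; we then say that the crowd comes. All unspecified weights are zero. The market has agreement $\theta$, with $c_j=1$ for common women and $c_j=w_k'$ for private women.

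\medskip\noindent\emph{The selfish policy.}
Give man $k$ a share $z_k/k$ of each woman in $A_k$, and a share $1-z_k$ of his private woman if he has one. If the crowd comes, give each of its members a share $(1-\ell)/L$ of each woman in $A_K$. By Claim~\ref{cl:load} this is a feasible policy. Man $k$ has utility $u_k$. If the crowd comes, each member has utility $v$, and every woman in $A_K$ is fully assigned.

Set $\sigma_j=\gamma_{q^\circ}(v)$ if the crowd comes and $j\in A_K$, and $\sigma_j=0$ otherwise. When man $k$ arrives, the conditional price of a woman in $A_k$ is
\[
\frac Kk\,\eta\,\gamma_{q^\circ}(v)=s_k,
\]
and all other conditional prices are zero. Set $\beta_k=g_kw_k'$, and set $\beta=0$ for the last $L$ men.

We check \eqref{eq:k1} and \eqref{eq:k2}. In the first case of Lemma~\ref{lem:B}(a), man $k$ receives nothing, $\beta_k=0$, and $g_kw_k\le s_k$. In the second case, $g_kw_k=\beta_k+s_k$ and $g_kw_k'=\beta_k$, and his shares sum to $1$ whenever $\beta_k>0$. For a member of the crowd, \eqref{eq:k1} is an equality on $A_K$. Edges of weight zero are unused and satisfy \eqref{eq:k1}. Only fully assigned women have $\sigma_j>0$. By Lemma~\ref{lem:prices}, the policy is selfish.

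\medskip\noindent\emph{The ratio.}
Since $\sum_kz_ks_k=(K-1)\ell$, equation \eqref{eq:mix} gives
\[
W=\sum_ku_k+\eta K(1-\ell)\le\sum_kB(w_k,s_k)+K .
\]
In hindsight we can match man $k$ to the woman in $A_k\setminus A_{k-1}$, and the crowd to $A_K$. So $\OPT\ge\sum_kw_k+\eta K\ge\sum_kw_k+K-1$. By \eqref{eq:riemann},
\[
W-\rho\,\OPT\le K-\rho(K-1)-\sum_{k>K}\varphi(s_k)\le(K-1)(1-I)+3 .
\]
As $\OPT\ge K-1$, we get $W/\OPT\le\rho+1-I(\rho)+3/(K-1)$. Let $K\to\infty$ and then $\rho\uparrow\Gamma$. The right side tends to $\Gamma$ by Lemma~\ref{lem:root}.
\end{proof}

\noindent\textbf{Theorem~\ref{thm:bin}.} \emph{$\PoA_{\rm bin}(Q)$ is the unique root of \eqref{eq:bin} in $(0,p)$.}

\begin{proof}
Replace $\varphi_\rho$ by $(\rho-B_0)^+$. This function is nondecreasing, takes values in $[0,\rho]$, and equals $\rho$ for $\sigma\ge1$. By \eqref{eq:easy} it lies between $(\rho-p(1-\sigma)^+)^+$ and $\varphi_\rho$, so Lemma~\ref{lem:root} remains valid.

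Consider a selfish policy in a binary market. If $\beta_i>0$, then \eqref{eq:k1} and \eqref{eq:k2} show that man $i$ receives a total share of $1$, all on edges of weight $1$. This contradicts $u_i\le p_{q_i}<1$. Thus $\beta_i=0$. If $w_{ij}=1$, it follows that $g_i\le\sigma_{ij}$, so $u_i\ge a_{q_i}(\sigma_{ij})$ and $b_i=u_i(1-g_i)\ge B_0(\sigma_{ij})$. The proof of the lower bound now applies with $c_j=1$.

For the upper bound, let $q_k$ attain $B_0(s_k)$, and take $w_k=1$, $w_k'=0$, $z_k=u_k=a_{q_k}(s_k)$ and $g_k=\gamma_{q_k}(u_k)$. Then \eqref{eq:mix} holds with $B_0(s_k)$ in place of $B(w_k,s_k)$. Claim~\ref{cl:slope} follows from $B_0(s_{k-1})\le u_k(1-s_{k-1})$. Also $g_k\le s_k$, with equality if $z_k>0$, so \eqref{eq:k1} holds with $\beta_k=0$. The rest of the construction is unchanged, and the market it produces is binary.
\end{proof}

\subsection*{Supplementary Proofs: Consequences}

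\begin{proof}[Proof of Observation~\ref{obs:greedy}]
Fix a sequence and an edge $(i,j)$ of positive weight in a maximum-weight matching. If greedy assigns woman $j$ fully, she generates welfare at least $\theta c_j\ge\theta w_{ij}$. Otherwise $u_i\ge\min\{p,w_{ij}\}\ge pw_{ij}$. Indeed, if $u_i$ were smaller, replacing the vector $x_i$ by $(1-t)x_i+te_j$ for small $t>0$ would be feasible and would increase $\pi_{q_i}(u_i)$. Summing over the matching gives $\OPT\le W/\theta+W/p$.

For the example, let the only woman have weight $\theta\le p$ for the first man and weight $1$ for the second. Engagement is strictly increasing on $[0,\theta]$, so greedy assigns her entirely to the first man. Then $W=\theta$ and $\OPT=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Lemma~\ref{lem:root} gives $1\ge-p\ln(1-\Gamma/p)$, and \eqref{eq:easy} gives $1\ge\Gamma(1+\ln(1/\theta))$. These are the two upper bounds on $\PoA(Q,\theta)$.

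For the bound $1/m$ we recall the classical example. There is one woman, and $T\in\{1,\dots,m\}$ is random with $\Pr(T\ge i)=\delta^{i-1}$. Man $i$ has weight $\delta^{m-i}$ if $i\le T$, and zero otherwise. If a policy gives him the share $x_i$ when $i\le T$, then $\sum_ix_i\le1$ and $W=\delta^{m-1}\sum_ix_i\le\delta^{m-1}$. On the other hand, $\OPT\ge m(1-\delta)\delta^{m-1}$. Let $\delta\to0$.

Now assume that $\gamma_q(0)=1$ for all $q\in Q$. By (A2) there is $C\ge1$ with $1-\gamma_q(u)\le Cu$ for all $q$ and $u\in[0,p_q]$. For $0\le\sigma<w\le1$ and $d=w-\sigma$, we claim that
\begin{equation}\label{eq:quad}
B(w,\sigma)\ge\min\Big\{\frac d2,\ \frac{d^2}{4Cw^2}\Big\}.
\end{equation}
Take the minimizer from Lemma~\ref{lem:B}(a), with $g=\gamma_q(u)$. If $B<d/2$, then \eqref{eq:alt} gives $1-g>d/(2w)$. Since $B\ge u(1-g)\ge(1-g)^2/C$, the claim follows.

Let $0<\rho\le1/(8C)$ and $\bar\sigma=\min\{\sigma,1\}$. For all $w\in(0,1]$ and $\sigma\ge0$, we have
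\begin{align}
&\rho w-B(w,\sigma)\le\rho\bar\sigma+16C\rho^2\bar\sigma^2,\label{eq:near}\\
&\rho w-B(w,\sigma)>0\ \Longrightarrow\ \sigma>w\big(1-2\sqrt{C\rho}\big).\label{eq:supp}
\end{align}
Inequality \eqref{eq:near} is clear if $w\le\sigma$ or $B\ge\rho d$. Otherwise \eqref{eq:quad} gives $d<4C\rho w^2\le w/2$. Then $w<2\sigma$ and $d<16C\rho\sigma^2$, and the left side of \eqref{eq:near} is at most $\rho\sigma+\rho d$. For \eqref{eq:supp} we may assume $\sigma<w$. Then \eqref{eq:quad} gives $d<2\rho w$ or $d^2<4C\rho w^3$, and either implies $d<2w\sqrt{C\rho}$.

As $\theta\to0$ we have $\Gamma\to0$, so we may take $\rho=\Gamma$. Integrating \eqref{eq:near} over the range allowed by \eqref{eq:supp} gives
\[
1=I(\Gamma)\le\Gamma+\Gamma\ln\frac1{\theta(1-2\sqrt{C\Gamma})}+16C\Gamma^2 .
\]
Thus $1/\Gamma\le1+\ln(1/\theta)+o(1)$.

Finally, consider a selfish policy in any market with $m\ge8C$ men. Let $\rho=1/(m+32C/m)$ and $\bar M_j=\min\{M_j,1\}$. We have $\E\bar M_j\le\sum_i\E\sigma_{ij}=m\lambda_j$. By \eqref{eq:doob}, $\E\bar M_j^2\le\int_0^12t\,(\lambda_j/t)\,dt=2\lambda_j$. Apply Lemma~\ref{lem:prices} and \eqref{eq:near} to each edge of the optimal matching to get
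\[
\rho\,\OPT\le\sum_i\E b_i+\rho\,(m+32C\rho)\sum_j\lambda_j\le W.
\]
Hence $m\le1/\PoA_m(Q)\le m+32C/m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
For a policy $x$ on $\Omega$, let $D_x(\omega)$ be its welfare on $\omega$ minus $\Gamma$ times the optimal welfare on $\omega$. Note that $D_x\le m$. Fix $\epsilon\in(0,1)$ and consider the following game. An adversary chooses a distribution $R$ on $\Omega$ to minimize $\E_RD_x$. The site chooses $x$ to maximize expected engagement under $P=(1-\epsilon)R+\epsilon\,\mathrm{Unif}(\Omega)$. The strategy sets are compact and convex, and each payoff is continuous and concave in the player's own strategy. By Kakutani's fixed-point theorem there is an equilibrium $(x,R)$.

The policy $x$ is selfish for $P$, which has full support, so $x$ is undominated. By Theorem~\ref{thm:main} and the adversary's best response,
\[
0\le\E_PD_x\le(1-\epsilon)\min_{\omega}D_x(\omega)+\epsilon m .
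\]
So $D_x(\omega)\ge-\epsilon m/(1-\epsilon)$ for all $\omega$. Since $\Omega$ is finite, a small enough $\epsilon$ gives the claim on every sequence with positive optimum. On the other sequences it is trivial.
\end{proof}

\end{document}
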